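\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newenvironment{example}{\par\medskip\noindent\textbf{Example.}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\Q}{\mathcal{Q}}

\title{Optimal Markovian Policies and Planning Width:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonet and Geffner explained the small width of many planning domains by means of optimal general policies. If such a policy is Markovian and its features separate the goals, the width is at most the number of features when these belong to the encoding, and at most $k$ when the feature valuations met by the policy have the same optimal plans as tuples of at most $k$ atoms. The bound $k$ also holds when a feasible chain of tuples of at most $k$ atoms defines a Markovian projection of an optimal policy. We derive all three forms of this result, for the original notion of width and with no added assumptions, from one induction of a few lines. The induction runs backward from the goal. In this direction the costs of the later subgoals are already known, which removes the trajectory constructions and auxiliary claims of the original proofs.
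\end{abstract}

\section{Introduction}

A planning problem of width at most $k$ is solved optimally by the search procedure IW($k$), in polynomial time when $k$ is fixed \citep{lg12}. Width is hard to compute, and even to approximate \citep{song26,nguyen26}, but it is very small in many benchmark domains when the goal is a single atom. \citet{bg20,bg21} traced this fact to the existence of \textbf{optimal general policies} that are reflected in the atoms of each instance and satisfy a Markovian condition. Their result has three forms, in which the atoms represent the policy features explicitly, represent them implicitly, or track only a projection of the policy. These are Theorems 11, 13, and 18 of the long version \citep{bg20}, which we call BG.

BG prove the result by two separate routes. For the first two forms, they show that the policy reaches each of its feature valuations optimally (Theorem 10), by alternately extending a trajectory and exchanging it for a shorter one until the goal is reached. The third form has a further difficulty: several tuples of a chain may hold in one state, and the policy defined by the chain sees only the last of them. It is derived from a characterization of admissible chains (Theorem 16). The direction needed rests on three claims, C3--C5, which repeat the trajectory construction, compute the costs of the tuples, and finally show that an optimal plan for one tuple ends in a state where no later tuple holds.

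The journal version \citep{bg24} reorganizes the theory around sets of states called envelopes, but it also changes the statement. Its width is defined by admissible sets of tuples in place of chains, and this width can be smaller by an arbitrary amount \citep[Theorem 3.10]{nguyen26}, so bounds on it do not give the bounds of BG. For the original width, \citet[Proposition 3.2 and Theorem 3.3]{nguyen26} builds admissible chains along an optimal STRIPS plan, either taking whole states as tuples or assuming a unique optimal state sequence. These results do not involve policies. We know of no proof of the three forms other than the one in BG.

The proof below treats the three forms together. The concepts are those of BG, and so is the idea of playing one Markovian step against the length of an optimal plan. What we change is the order of the argument: as in dynamic programming \citep{bellman57}, we go from the last subgoal to the first. Once each subgoal $j>i$ is known to cost $j$, a plan of length at most $i$ cannot achieve any of them. The fact that BG establish last is thus available at the start of each step, and a single inequality finishes the step.

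We first recall width and prove the induction lemma. We then recall general policies, and apply the lemma to represented features and to projections. No earlier theorem is used. The results of BG on search algorithms, serializations, and sketches are not our subject.

\section{Width}

A problem $P$ has an initial state $s_0$, a set of goal states, and deterministic actions of unit cost. States are sets of atoms, and by a state we always mean one reachable from $s_0$. A \textbf{plan for a set $X$} of states is an action sequence that leads from $s_0$ to a state in $X$. The \textbf{cost} $d(X)$ is the least length of such a plan, or $\infty$ if there is none. The plans of that length, and the states in which they end, are \textbf{optimal for $X$}. When $X$ is the set of goal states, we speak of plans for $P$ and write $d(P)$.

A \textbf{tuple} is a set of atoms, and it also stands for the set of states where these atoms are all true. It is convenient to define chains over arbitrary sets of states.

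\begin{definition}[Width; \citealp{lg12}, as in BG]
\label{def:width}
A chain $(X_0,\ldots,X_n)$ of sets of states is \textbf{admissible} if
\begin{enumerate}
\item $s_0\in X_0$,
\item for $0\le i<n$, each optimal plan for $X_i$ followed by some action is an optimal plan for $X_{i+1}$,
\item each optimal plan for $X_n$ is an optimal plan for $P$.
\end{enumerate}
The \textbf{size} of a chain of tuples is the number of atoms in its largest tuple. The \textbf{width} $w(P)$ is the least size of an admissible chain of tuples, except that it is $0$ if $d(P)\le1$. For a class $\Q$ of problems, $w(\Q)\le k$ means that $w(P)\le k$ for all $P\in\Q$.
\end{definition}

Condition 1 says that the empty plan is optimal for $X_0$. Admissibility therefore depends on the sets $X_i$ only through their optimal plans.

\begin{definition}[Feasible chain; BG]
\label{def:feasible}
The chain $(X_0,\ldots,X_n)$ is \textbf{feasible} if it satisfies conditions 1 and 3, and $d(X_n)=n$.
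\end{definition}

The following lemma passes from feasible to admissible chains, and it is the only tool that we need.\footnote{We read the definitions of BG as their proofs do: the index $i$ starts at $0$ in condition 2 and in Definition~\ref{def:chainpolicy}, and the last tuple of a feasible chain is reachable.}

\begin{lemma}
\label{lem}
Let $(X_0,\ldots,X_n)$ be a \textbf{feasible} chain such that, for $0\le i<n$,
\begin{enumerate}
\item[(A)] $d(X_i)\le i$, and
\item[(B)] each state that is optimal for $X_i$ and lies in no $X_j$ with $j>i$ has a successor in $X_{i+1}$.
\end{enumerate}
Then the chain is \textbf{admissible}, and $d(X_i)=i$ for all $i$.
\end{lemma}

\begin{proof}
Feasibility gives conditions 1 and 3, and $d(X_n)=n$. Let $i<n$, and assume by descending induction that $d(X_j)=j$ for all $j>i$. By (A), there are optimal plans for $X_i$; take any one. Its length is at most $i$, too short to reach an $X_j$ with $j>i$. By (B), one more action turns it into a plan for $X_{i+1}$. Hence
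\[
  i+1 \;=\; d(X_{i+1}) \;\le\; d(X_i)+1 \;\le\; i+1 .
\]
So $d(X_i)=i$, and the extended plan is optimal for $X_{i+1}$, as condition 2 requires.
\end{proof}

\section{Generalized Policies}

Let $\Phi$ be a finite set of \textbf{features}, which are state functions with boolean or non-negative integer values. The \textbf{valuation} $f(s)$ lists their values in the state $s$. Like a tuple, a valuation also stands for the set of states that have it, so it has a cost, optimal plans, and optimal states.

A \textbf{general policy} $\pi_\Phi$ is a set of rules $C\mapsto E$ \citep{bg18,bg20}. The condition $C$ tests boolean features and tests whether numerical features are zero. The effect $E$ says which features become true or false, increase, decrease, or may change freely; all others must keep their values. A transition $(s,s')$ is \textbf{compatible} with the policy if, for some rule, $C$ holds in $s$ and the features change as $E$ says.

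\begin{definition}[Optimal policies]
A \textbf{$\pi_\Phi$-trajectory} in $P$ is a sequence $s_0,s_1,\ldots$ that starts in the initial state, follows compatible transitions, and does not continue past a goal state. It is \textbf{maximal} if it is infinite or cannot be extended. The policy is \textbf{optimal} for $P$ if every maximal trajectory ends in a goal state after $d(P)<\infty$ steps.
\end{definition}

\begin{definition}[Markovian policies]
The policy $\pi_\Phi$ is \textbf{Markovian} in $P$ if, for every compatible transition $(s,s')$, each state that is optimal for $f(s)$ has a successor with valuation $f(s')$.
\end{definition}

\begin{definition}[Separation]
The features $\Phi$ \textbf{separate the goals} in $P$ if no goal state has the same valuation as a non-goal state.
\end{definition}

These properties hold for a class $\Q$ when they hold for each of its problems. The notion of separation in BG implies ours, as it asks for one set of goal valuations that serves the entire class. Notice also that every trajectory extends to a maximal one.

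\section{Generalized Policies and Width}

The features are \textbf{explicitly represented} in $P$ if the equalities $\phi{=}v$, for $\phi\in\Phi$ and $v$ a value of $\phi$, are among the atoms of $P$. The first two forms of the result follow by applying the lemma to the valuations along one run of the policy.

\begin{theorem}[BG, Theorems 11 and 13]
\label{thm:features}
Let $\pi_\Phi$ be \textbf{optimal} and \textbf{Markovian} for a class $\Q$ in which $\Phi$ \textbf{separates the goals}. Let $s_0,\ldots,s_n$ be a maximal $\pi_\Phi$-trajectory in $P\in\Q$.
\begin{enumerate}
\item[(a)] If the features are explicitly represented in $P$, then $w(P)\le|\Phi|$.
\item[(b)] If each valuation $f(s_i)$ has the same optimal plans as some tuple $t_i$ of at most $k$ atoms, then $w(P)\le k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X_i$ be the set of states with valuation $f(s_i)$. The trajectory reaches $X_i$ in $i$ steps, which gives (A). The chain is feasible, since $s_0\in X_0$, $n=d(P)$ by optimality, and $X_n$ contains only goal states by separation. The Markovian property for $(s_i,s_{i+1})$ gives (B). By Lemma~\ref{lem}, $(X_0,\ldots,X_n)$ is admissible, and hence so is any chain $(t_0,\ldots,t_n)$ with the same optimal plans. This proves (b). For (a), take $t_i=\{\phi{=}\phi(s_i) : \phi\in\Phi\}$.
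\end{proof}

The lemma also returns $d(f(s_i))=i$. This is Theorem 10 of BG, which is now a by-product of the width bound. It does not follow just from the optimality of the prefixes of an optimal plan, because the optimal states for a valuation may be states that the policy never visits.

\begin{example}
Consider the goal $h{=}0$ and the states $s_0=\{h{=}2\}$, $a=\{h{=}1\}$, $b=\{h{=}3\}$, $g=\{h{=}0\}$, and $g'=\{h{=}0,q\}$, with transitions $s_0\to a\to g$ and $s_0\to b\to g'$. Let $\Phi=\{h\}$, and let the only rule say that a positive $h$ must decrease. The unique maximal trajectory is $s_0,a,g$, so the policy is optimal. It is Markovian because each positive value of $h$ occurs in one state, and $h$ separates the goals. Theorem~\ref{thm:features} gives $w(P)\le1$. Yet whenever $g$ is optimal for a tuple, so is $g'$, which the policy does not reach. The theorem thus covers cases in which the optimal states for the tuples cannot be made to coincide with a union of maximal policy trajectories, the basic example of an envelope in \citet{bg24}.
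\end{example}

\section{Admissible Chains and Projected Policies}

In the third form, the tuples need to follow only some of the trajectories of the general policy. BG express this by turning a chain into a policy of its own.

\begin{definition}[Policy of a chain]
\label{def:chainpolicy}
Let $\theta=(t_0,\ldots,t_n)$ be a chain of tuples. The \textbf{level} of a state is the largest $i$, if any, such that $t_i$ is true in it. The policy $\pi_\theta$ has boolean features $\tilde t_0,\ldots,\tilde t_n$, where $\tilde t_i$ says that the level is $i$, and rules $\{\tilde t_i\}\mapsto\{\tilde t_{i+1},\neg\tilde t_i\}$ for $0\le i<n$.
\end{definition}

The valuation of a state under these features records exactly its level, and the transitions compatible with $\pi_\theta$ are those that raise the level by one.

\begin{definition}[Projection]
The policy $\pi_\theta$ is a \textbf{projection} of $\pi_\Phi$ in $P$ if all maximal $\pi_\theta$-trajectories in $P$ are maximal $\pi_\Phi$-trajectories.
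\end{definition}

\begin{theorem}[BG, Theorem 18]
\label{thm:projection}
Let $\pi_\Phi$ be \textbf{optimal} for a class $\Q$. If $\theta$ is a \textbf{feasible} chain of tuples in $P\in\Q$ and $\pi_\theta$ is a \textbf{Markovian projection} of $\pi_\Phi$ in $P$, then $\theta$ is admissible. In particular, $w(\Q)\le k$ if every problem in $\Q$ has such a chain of size at most $k$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem} to $\theta=(t_0,\ldots,t_n)$; there is nothing to check if $n=0$. Take a maximal $\pi_\theta$-trajectory. It is a maximal $\pi_\Phi$-trajectory, so it has $d(P)$ steps, and $d(P)=n$ by feasibility. Each step raises the level by one within $\{0,\ldots,n\}$, so its state $s_i$ has level $i$. This gives (A).

A state as in (B) has level $i$. It is optimal for that level, because it is optimal for $t_i$ and all states of level $i$ satisfy $t_i$. By the Markovian property for $(s_i,s_{i+1})$, it has a successor of level $i+1$, where $t_{i+1}$ is true. This gives (B).
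\end{proof}

\begin{example}
Suppose that a block $x$ must be cleared in Blocksworld, the gripper is empty, and the blocks above $x$ are $B_1,B_2,B_3$ from the top down. The chain used by BG consists of the single atoms
\[
 \mathit{clear}(B_1),\ \mathit{hold}(B_1),\ \mathit{ontable}(B_1),\ \mathit{hold}(B_2),\ \mathit{ontable}(B_2),\ \mathit{hold}(B_3).
\]
Moving $B_1$ and $B_2$ to the table and then lifting $B_1$ again gives a state that satisfies $t_1$ but has level $4$. Such mismatches between tuples and levels are the reason for claim C5 in BG. The backward induction never meets this state: when it comes to $t_1$, it considers plans of length at most $1$, and it has already shown that $d(t_4)=4$.
\end{example}

The three width bounds are now proved. The characterization from which BG derive the last one was not needed, but it is easily recovered.

\begin{theorem}[BG, Theorem 16]
\label{thm:iff}
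A chain of tuples $\theta=(t_0,\ldots,t_n)$ is \textbf{admissible} in $P$ iff it is \textbf{feasible} and $\pi_\theta$ is \textbf{optimal} and \textbf{Markovian} in $P$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:projection} for $\Q=\{P\}$, as $\pi_\theta$ is a projection of itself.

Let $\theta$ be admissible. Conditions 1 and 2 give $d(t_i)=i$ for all $i$, so by condition 3 the chain is feasible and $d(P)=n$. Let $O_i$ be the set of optimal states for $t_i$. These states are reached in $i$ steps and so satisfy no later tuple; hence they are exactly the optimal states for level $i$. By condition 2, each state in $O_i$ with $i<n$ has a successor in $O_{i+1}$, so $\pi_\theta$ is Markovian. In any $\pi_\theta$-trajectory, $s_0\in O_0$, so $s_i$ has level $i$, and it lies in $O_i$ because it is reached in $i$ steps. If $i<n$, then $s_i$ is not a goal state and has a compatible transition. If $i=n$, it is a goal state by condition 3. Thus $\pi_\theta$ is optimal.
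\end{proof}

\section{Conclusions}

The three width bounds of Bonet and Geffner are instances of one lemma, as Table~\ref{tab} summarizes. Each hypothesis has a single role. Separation or feasibility fixes the cost of the last subgoal, one run of the optimal policy bounds the costs of the others from above, and the Markovian property carries the exact cost one subgoal back while providing the action that admissibility asks for. The proof uses the Markovian property only on the transitions of that one run, so these are the only transitions that have to be examined when bounding the width of a problem in this way.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Result of BG & Derived there from & Derived here from \\
\midrule
Explicit features (Thm.~11) & Thm.~10 & Lemma~\ref{lem} on valuations \\
Implicit features (Thm.~13) & Thm.~10 & Lemma~\ref{lem} on valuations \\
Projections (Thm.~18) & Claims C3--C5 and Thm.~16 & Lemma~\ref{lem} on tuples \\
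\bottomrule
\end{tabular}
\caption{The three width bounds and what their proofs depend on.}
\label{tab}
\end{table}

\begin{thebibliography}{9}

\bibitem[Bellman(1957)]{bellman57}
Bellman, R. 1957. \emph{Dynamic Programming}. Princeton University Press.

\bibitem[Bonet and Geffner(2018)]{bg18}
Bonet, B.; and Geffner, H. 2018. Features, Projections, and Representation Change for Generalized Planning. In \emph{Proc.\ IJCAI}.

\bibitem[Bonet and Geffner(2020)]{bg20}
Bonet, B.; and Geffner, H. 2020. General Policies, Serializations, and Planning Width. arXiv:2012.08033.

\bibitem[Bonet and Geffner(2021)]{bg21}
Bonet, B.; and Geffner, H. 2021. General Policies, Representations, and Planning Width. In \emph{Proc.\ AAAI}, 35(13).

\bibitem[Bonet and Geffner(2024)]{bg24}
Bonet, B.; and Geffner, H. 2024. General Policies, Subgoal Structure, and Planning Width. \emph{Journal of Artificial Intelligence Research} 80. arXiv:2311.05490.

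\bibitem[Lipovetzky and Geffner(2012)]{lg12}
Lipovetzky, N.; and Geffner, H. 2012. Width and Serialization of Classical Planning Problems. In \emph{Proc.\ ECAI}.

\bibitem[Nguyen(2026)]{nguyen26}
Nguyen, V.~B. 2026. Planning Width Is Hard to Approximate Even Given the Unique Optimal Plan. arXiv:2611.25484.

\bibitem[Song et~al.(2026)]{song26}
Song, J.; Umboh, S.~W.; Helmert, M.; Lipovetzky, N.; and Sardi\~na, S. 2026. Computing Planning Width: How Hard Is It, Really? In \emph{Proc.\ ICAPS}, 36(1).

\end{thebibliography}

\end{document}
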